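# Elbows of Ratio Linear in k: An Approximation Scheme for Euclidean k-Means and a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A data set is commonly said to have $k$ clusters when its clustering cost, plotted against the number of centers, has an elbow at $k$. We ask how sharp the elbow must be before near-optimal Euclidean $k$-means solutions can be found efficiently. We give a polynomial-time approximation scheme for inputs on which the $k$-th center saves at least $Ck$ times the average saving of the next $h$ centers, for some $h=O(k)$. Here $C$ is an absolute constant, and the dimension and cluster sizes are arbitrary. This condition contains the known cost-ratio conditions, as well as spectral separation with a large enough constant. We then show that, unless NP has subexponential-time algorithms, there is a constant $c>0$ for which elbows of ratio $ck$ admit no such scheme. At ratio $k^{1-\delta}$, it is NP-hard even to locate the elbow within a constant factor.

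## 1 Introduction

Clustering is hard in the worst case, but it is usually applied to data that is believed to contain clusters. A standard piece of evidence for this belief is an *elbow* [25]: each of the first $k$ centers lowers the cost considerably, and later centers lower it very little.

O'Callaghan, Mishra, Meyerson, Guha and Motwani [22] built an algorithm on a form of this idea. They charge a facility cost for each center, improve the solution by local search, and adjust the facility cost until $k$ centers remain. They expect this to succeed on data that is naturally $k$-clusterable, and their experiments usually found nearly optimal solutions. Their Theorem 3 gives a condition on the cost curve under which some facility cost yields $k$ centers. This leaves a basic question: which shapes of the cost curve make a near-optimal clustering easy to compute?

**The Clustering Problem** Given $n$ points in $\mathbb R^d$ and an integer $k$, we seek $k$ centers that minimize the sum of squared distances (SSQ) from the points to their nearest centers. Both $k$ and $d$ are part of the input. In general there is no polynomial-time approximation scheme (PTAS) unless P = NP [5].

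Let $A_j$ be the optimal SSQ with $j$ centers. The tractability results of [23, 4], like the condition in [22], assume that $A_{k-1}/A_k$ is bounded away from 1. One center must then be worth a constant fraction of the entire cost. This fails for many plainly clustered inputs, such as those with many clusters or with noise in many dimensions [7, 8]. An elbow is a change of *slope*, so we measure it by

$$\gamma(k,h)=\frac{A_{k-1}-A_k}{(A_k-A_{k+h})/h}.$$

**Overview of Results** Under a standard complexity assumption, we show that the elbow ratio needed for a PTAS is linear in $k$.

- There is a PTAS for inputs with $\gamma(k,h)\ge 10^5k$ for some $h\le Mk$, where $M$ is any constant (Theorem 3). Local search with single swaps and centroid steps comes within a factor $1+\epsilon$ of the optimum, up to an additive $M(A_{k-1}-A_k)$. When this additive term matters, the algorithm of [4] applies instead.
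- Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}=\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta})$, there is a $c>0$ such that no PTAS exists for inputs with $\gamma(k,h)\ge ck$ for *every* $h$ (Theorem 5). This holds even if $k$ is the optimal number of centers over a range of facility costs spanning a factor $ck$.
- For every fixed $\delta>0$, the assumption P $\ne$ NP rules out a PTAS at ratio $k^{1-\delta}$. It also rules out estimating the position of such an elbow within any constant factor (Theorem 6).

The second result has no analogue for the cost ratio, where every constant greater than 1 gives a PTAS [4]. For elbows, the constant in front of $k$ decides tractability. Our two constants are far apart, and we have not tried to optimize them.

Section 2 gives definitions and compares the elbow with earlier conditions. Section 3 contains the algorithm, and Section 4 the lower bounds.

**Related Work** Ostrovsky et al. [23] analyzed inputs with large $A_{k-1}/A_k$, and Awasthi, Blum and Sheffet [4] obtained a PTAS whenever this ratio is at least a constant greater than 1. A second line of work assumes that cluster means are separated relative to the spectral norm of the noise [21, 6]. Cohen-Addad and Schwiegelshohn [10] gave local search approximation schemes under both kinds of assumption, with separate analyses. Section 2 shows that both conditions, the second with a large enough constant, imply ours, and that ours covers further inputs.

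Diakonikolas et al. [11] recover near-uniform mixtures whose means are $\Omega(\sqrt k)$ standard deviations apart. This is the same scale of separation as ours, in a planted model and with a different goal. Bhattacharyya, Kannan and Kumar [8] find $k$ under assumptions on a ground-truth clustering.

Our local search is essentially the combination of swaps and centroid steps used by Kanungo et al. [19]. The choice of test swaps comes from [3, 17], and the candidate centers come from [18]. What we add is an analysis that is not charged for most of the noise inside the clusters.

Turning edges into points to prove hardness goes back to Awasthi et al. [5], and related covering reductions give the recent running-time lower bounds of [9, 20]. Friggstad et al. [14] study hardness under perturbation stability. Our reductions must in addition control the entire cost curve. To do so at ratio $ck$, we use low-degree encodings and decoding along curves, as in the construction of probabilistically checkable proofs [2, 24].

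## 2 Preliminaries

**Definition 1 (The $k$-Means Problem)** *We are given a multiset $X$ of $n$ points in $\mathbb R^d$ with rational coordinates, and an integer $k\ge2$. The goal is to choose $k$ centers $S$ in $\mathbb R^d$ minimizing*

$$SSQ(S)=\sum_{x\in X}\min_{\nu\in S}\|x-\nu\|^2 .$$

*We write $A_j$ for the minimum with $j$ centers.*

We assume $A_k>0$, since otherwise the problem is trivial.

**Definition 2 (Elbow Ratio)** *For an integer horizon $h\ge1$, put*

$$G=A_{k-1}-A_k,\qquad f=\frac{A_k-A_{k+h}}{h},\qquad \gamma(k,h)=\frac Gf .$$

Some bound on the horizon is needed in any positive result, because $\gamma(k,h)\to\infty$ as $h\to\infty$ on every input.

**Definition 3 (Persistence)** *The facility costs $z>0$ for which a given $j$ minimizes $A_j+zj$ form an interval. The persistence of $j$ is the ratio of its upper endpoint to its lower endpoint, or 1 if it is empty.*

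If $k$ is optimal at facility cost $z$, then $f\le z\le G$. Hence $\gamma(k,h)$ is at least the persistence of $k$, for every $h$. Our algorithm will assume a large elbow ratio at just one horizon, while our hard instances will have large persistence.

Given a partition of $X$ into $k$ clusters with sizes $n_i$ and means $\mu_i$, let $E$ be the matrix whose row for $x$ is $x$ minus the mean of its cluster. Write $\|E\|$ for its spectral norm. Following [6], call the partition *$K$-separated* if

$$\|\mu_i-\mu_j\|\ge K\sqrt k\,\|E\|\,(n_i^{-1/2}+n_j^{-1/2})\qquad\text{for all } i\ne j.$$

**Claim 1** *(a) If $A_{k-1}\ge(1+\alpha)A_k$, then $\gamma(k,\lceil Ck/\alpha\rceil)\ge Ck$ for every $C>0$. (b) If $X$ has a $K$-separated partition, then $\gamma(k,k)\ge (K^2-8)k/6$.*

**Proof:** Part (a) follows from $f\le A_k/h\le G/(\alpha h)$.

For (b), take any $j$ centers. Let $Y$ be the matrix whose row for $x$ is the mean of its cluster minus the center nearest to $x$. Since $Y$ has rank at most $k+j$, the SSQ is

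$$\|E+Y\|_F^2\ge A_k+\|Y\|_F^2-2\sqrt{k+j}\,\|E\|\,\|Y\|_F .$$

For $j=2k$ this is at least $A_k-3k\|E\|^2$, so $f\le3\|E\|^2$.

For $j=k-1$ it is at least $A_k+\|Y\|_F^2/2-4k\|E\|^2$. In this case two means $\mu_i,\mu_{i'}$ share a nearest center. By Cauchy–Schwarz,

$$\|Y\|_F^2\ge\frac{\|\mu_i-\mu_{i'}\|^2}{1/n_i+1/n_{i'}}\ge K^2k\|E\|^2 .$$

Thus $G\ge(K^2/2-4)k\|E\|^2$. □

To see that the elbow condition covers more, take the $k^2$ points $\sqrt K\,\mathbf e_a+\mathbf e'_b$, for $1\le a,b\le k$, where the $2k$ vectors are orthonormal and $K>1$ is a large constant. The SSQ of any partition is its SSQ for the points $\mathbf e_a+\mathbf e'_b$, plus $K-1$ times its SSQ for the points $\mathbf e_a$. With $j$ parts the first term is at least $k^2-j$. With $k-1$ parts the second term is at least $(K-1)k$.

Grouping by $a$, and then splitting or merging groups, shows that $A_j=k^2-j$ for $k\le j\le k^2$ and that $(K-1)k\le G\le Kk$. So every elbow ratio at $k$ is at least $(K-1)k$. However, $A_{k-1}/A_k=1+O(1/k)$, and the optimal partition is only $O(1/\sqrt k)$-separated.

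## 3 Clustering Data with an Elbow

### 3.1 Local Search Algorithm

A *candidate* is the mean of $t$ data points, with repetitions allowed. The *cell* of a center is the set of points nearest to it, with ties broken in a fixed way.

**Algorithm SWAPSEARCH($X,k,t$)**

1. Let $S$ consist of an arbitrary data point. Add the data point farthest from $S$ until $|S|=k$.
2. While one of the following moves lowers the SSQ by more than $SSQ(S)/(tk)$, make it:
   - Replace one center by a candidate.
   - Move every center with a nonempty cell to the mean of its cell.
3. Return $S$.

Step 1 is farthest-first traversal [16]. If it leaves a point at maximum distance $R$ from $S$, then $k+1$ points are pairwise at least $R$ apart. So $A_k\ge R^2/2$, and the initial SSQ is at most $2nA_k$. There are therefore $O(tk\log n)$ moves, and the running time is $n^{O(t)}$ times a polynomial in the input length. The algorithm does not need to know $h$.

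**Theorem 1** *If $t\ge72$ and $\gamma(k,h)\ge10^5k$, then SWAPSEARCH returns centers with*

$$SSQ(S)\le\Big(1+\frac{102}{t}\Big)A_k+(7202\,h+k)f .$$

### 3.2 Analysis

Fix an optimal clustering $X_1,\dots,X_k$, with sizes $n_i$ and means $\mu_i$. For $x\in X_i$ let $e_x=x-\mu_i$. Put $F=kf$ and $H=hf$, so that the hypothesis reads $G\ge10^5F$.

#### 3.2.1 What the Elbow Provides

Merging $X_i$ and $X_j$ raises the SSQ by $\frac{n_in_j}{n_i+n_j}\|\mu_i-\mu_j\|^2$, and this must be at least $G$. Hence

$$\|\mu_i-\mu_j\|^2\ge \frac{G}{\min(n_i,n_j)}\qquad(i\ne j).\tag{1}$$

The flat side of the elbow limits what any new center can save. Apart from a fixed budget shared among the points, it saves at most $f$.

**Claim 2** *There are numbers $\beta_x\ge0$ with total at most $H$ such that, writing $\beta(T)=\sum_{x\in T}\beta_x$, every $T\subseteq X$ and $p\in\mathbb R^d$ satisfy*

$$\sum_{x\in T}\big(\|e_x\|^2-\|x-p\|^2\big)\le f+\beta(T).\tag{2}$$

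*In particular, if $T$ lies within one optimal cluster, then*

$$\Big\|\sum_{x\in T}e_x\Big\|^2\le|T|\,\big(f+\beta(T)\big).\tag{3}$$

**Proof:** Start with the centers $\mu_1,\dots,\mu_k$. As long as some further center would lower the SSQ by more than $f$, add it. After $h$ additions the SSQ would be below $A_{k+h}$, so the process stops with a set $B$ of fewer than $k+h$ centers.

Let $\beta_x=\|e_x\|^2-\mathrm{dist}(x,B)^2\ge 0$. These sum to $A_k-SSQ(B)\le H$. The stopping rule gives $\sum_{x\in T}(\mathrm{dist}(x,B)^2-\|x-p\|^2)\le f$, which is (2). Taking $p$ to be the mean of $T$ gives (3). □

#### 3.2.2 Test Swaps

Let $\nu_1,\dots,\nu_k$ be the returned centers, with cells $D_1,\dots,D_k$. Put

$$\Xi=SSQ(S)-A_k,\qquad \theta=\frac{SSQ(S)}{tk}.$$

For a cluster $i$ and a center $a$, define

$$T_{ia}=X_i\cap D_a,\quad n_{ia}=|T_{ia}|,\quad R_{ia}=\|\mu_i-\nu_a\|,\quad \phi_{ia}=f+\beta(T_{ia}).$$

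Note that $\sum_a\phi_{ia}=F+\beta(X_i)$ and $\sum_i\phi_{ia}=F+\beta(D_a)$.

Let $b(i)$ be a center nearest to $\mu_i$, let $R_i=R_{i,b(i)}$, and let $Q_i=n_iR_i^2$. Assigning all of $X_i$ to center $b(i)$ shows that

$$\Xi\le\sum_iQ_i.\tag{4}$$

Finally, let $L_{ia}\ge0$ be the increase in cost when $T_{ia}$ is reassigned from center $a$ to center $b(i)$.

**Claim 3** *For all $i$ and $a$,*

$$n_{ia}R_{ia}^2\le2n_{ia}R_i^2+8\phi_{ia}\qquad\text{and}\qquad L_{ia}\le\tfrac1{16}n_{ia}R_i^2+68\phi_{ia}.$$

*If $R_{ia}\ge2R_i$, then $n_{ia}R_{ia}^2\le16\phi_{ia}$ and $L_{ia}\le12\phi_{ia}$.*

**Proof:** Let $u=\sqrt{n_{ia}}R_{ia}$, $v=\sqrt{n_{ia}}R_i$ and $s=\sqrt{\phi_{ia}}$, so that $v\le u$. By (3) and $\|\nu_a-\nu_{b(i)}\|\le R_{ia}+R_i$,

$$0\le L_{ia}=v^2-u^2+2\Big\langle\sum_{x\in T_{ia}}e_x,\ \nu_a-\nu_{b(i)}\Big\rangle\le(u+v)(v-u+2s).$$

Therefore $u\le v+2s$, and

$$L_{ia}\le2s(u+v)\le4sv+4s^2\le v^2/16+68s^2.$$

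These give the first two bounds. If $u\ge2v$, then $u\le v+2s$ yields $u\le4s$ and $v\le2s$, which give the other two. □

For each cluster $i$ we now choose a center $a(i)$ to swap out. If $i$ is the only cluster mapped to $b(i)$, let $a(i)=b(i)$. Otherwise let $a(i)$ be a center outside the image of $b$. A group of $g\ge2$ clusters with a common image accounts for $g-1\ge g/2$ such centers. We can therefore arrange that each center is chosen at most twice. In either case $b(i')\ne a(i)$ for all $i'\ne i$.

**Claim 4** *Let $\delta_i=\frac1t\sum_{x\in X_i}\|e_x\|^2$. For every $i$,*

$$\tfrac12Q_i\le\delta_i+\theta+2\big(F+\beta(X_i)\big)+\sum_{i'\ne i}L_{i',a(i)} .$$

**Proof:** The mean $p$ of $t$ independent uniform samples from $X_i$ satisfies $\mathbb E\,n_i\|p-\mu_i\|^2=\delta_i$. So some candidate $p$ serves $X_i$ at cost at most $\sum_{X_i}\|e_x\|^2+\delta_i$.

By (3), the present cost of $X_i$ exceeds $\sum_{X_i}\|e_x\|^2$ by at least

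$$\sum_a\big(n_{ia}R_{ia}^2-2\sqrt{n_{ia}\phi_{ia}}\,R_{ia}\big)\ge\sum_a\big(\tfrac12n_{ia}R_{ia}^2-2\phi_{ia}\big)\ge\tfrac12Q_i-2\big(F+\beta(X_i)\big).$$

Replace center $a(i)$ by $p$. Assign $X_i$ to $p$, and for $i'\ne i$ assign $T_{i',a(i)}$ to center $b(i')$. Since the algorithm has stopped, this saves at most $\theta$. □

#### 3.2.3 Clusters Without a Close Center

Summing Claim 4 over all clusters would lose $kF$, which is too much. We sum it only over clusters whose $Q_i$ is large enough to absorb $F$.

Call cluster $i$ *bad* if $Q_i>G/64$, and *good* otherwise. Let $m$ be the number of bad clusters, and let $Q_{\rm bad}$ be the sum of their $Q_i$. Then $mG\le64Q_{\rm bad}$.

Say that center $a$ is *near* cluster $i$ if $n_iR_{ia}^2\le G/16$. By (1) and the triangle inequality, a center is near at most one cluster.

**Claim 5** $Q_{\rm bad}\le4\,(A_k/t+k\theta+138H)$.

**Proof:** Sum Claim 4 over bad $i$. By Claim 3, each $L_{i',a(i)}$ is at most $68\phi_{i',a(i)}$, plus an extra term $n_{i',a(i)}R_{i'}^2/16$ that is needed only when $R_{i',a(i)}<2R_{i'}$.

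Each center is chosen at most twice. Hence the terms $68\phi_{i',a(i)}$ total at most $68mF+136H$, and the extra terms with $i'$ bad total at most $Q_{\rm bad}/8$.

If a good $i'$ needs an extra term, then $a(i)$ is near $i'$. This happens for at most one $i'$ for each $i$, and the term is at most $Q_{i'}/16\le Q_i/16$. Altogether,

$$\tfrac12Q_{\rm bad}\le A_k/t+k\theta+70mF+138H+\tfrac3{16}Q_{\rm bad}.$$

Finally, $70mF\le70\cdot64\,Q_{\rm bad}/10^5\le Q_{\rm bad}/16$. □

#### 3.2.4 Clusters With a Close Center

For the good clusters we use the centroid move.

**Claim 6** $\displaystyle\sum_{j\ \rm good}Q_j\le5Q_{\rm bad}+288H+3\theta+\tfrac18(\Xi+3F+2H)$.

**Proof:** If $j$ is good, then $b(j)$ is near $j$. So $b$ is injective on good clusters, and we renumber the centers to make $b(j)=j$ for good $j$. For such $j$ let

$$y_j=256\,\beta(X_j)+32\,\beta(D_j)+4\sum_{i\ \rm bad}n_{ij}R_i^2 .$$

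These numbers sum to at most $288H+4Q_{\rm bad}$. We divide the good clusters into three types.

*Type 1: some center other than $j$ is near $j$.* That center does not belong to any good cluster, and there are only $m$ centers of this kind. Each is near at most one cluster. So these $Q_j$ total at most $mG/64\le Q_{\rm bad}$.

*Type 2: $j$ is not of type 1, and $y_j>G/64$.* Here $Q_j\le y_j$, so these $Q_j$ total at most $288H+4Q_{\rm bad}$.

*Type 3: all other good clusters.* Let $O_j=X_j\setminus D_j$ and $I_j=D_j\setminus X_j$. We first show that these sets are small.

For $a\ne j$ we have $R_{ja}^2>G/(16n_j)\ge4R_j^2$. Claim 3 then gives $n_{ja}\le256\,\phi_{ja}n_j/G$.

For $i\ne j$, inequality (1) gives $R_j\le\|\mu_i-\mu_j\|/8$, and so $R_{ij}\ge\frac78\|\mu_i-\mu_j\|$. It follows that $R_{ij}^2\ge G/(2n_j)$, and that $R_{ij}\ge2R_i$ if $i$ is good. By Claim 3, $n_{ij}\le32\phi_{ij}n_j/G$ for good $i$. For bad $i$ the same holds with $4n_{ij}R_i^2\,n_j/G$ added to the right side. Summing,

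$$|O_j|+|I_j|\le\frac{288F+y_j}{G}\,n_j\le\frac{n_j}{32}.\tag{5}$$

Since the vectors $e_x$ sum to zero over $X_j$,

$$n_{jj}(\mu_j-\nu_j)=\sum_{x\in D_j}(x-\nu_j)+\sum_{x\in O_j}e_x-\sum_{x\in I_j}(x-\nu_j).\tag{6}$$

Reassigning a set $T$ from $\nu_j$ to its own mean saves $\|\sum_{T}(x-\nu_j)\|^2/|T|$, which we read as 0 if $T$ is empty. Let $\ell_j$ be this saving for $D_j$, and let $\iota_j$ be the saving for $I_j$. Let $o_j=f+\beta(O_j)$. From (3), (5), (6) and Cauchy–Schwarz,

$$\tfrac{31}{32}\,n_jR_j\le\sqrt{\tfrac{33}{32}\,n_j\ell_j}+\sqrt{\tfrac1{32}\,n_j(o_j+\iota_j)} .$$

Squaring gives $Q_j\le3\ell_j+(o_j+\iota_j)/8$.

We now sum over clusters of type 3. The centroid move was not taken, so $\sum\ell_j\le\theta$. The sets $O_j$ are disjoint, so $\sum o_j\le F+H$. Giving each $I_j$ its own mean produces an assignment to at most $2k$ centers, of cost $SSQ(S)-\sum\iota_j$. Applying (2) to each of its parts shows that this cost is at least $A_k-2F-H$. Thus $\sum\iota_j\le\Xi+2F+H$. Adding the three types proves the claim. □

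**Proof of Theorem 1:** By (4) and Claims 5 and 6,

$$\tfrac78\,\Xi\le24A_k/t+27k\theta+3601H+\tfrac38F .$$

Substitute $k\theta=(A_k+\Xi)/t$ and use $27/t\le3/8$. This gives $\Xi\le102A_k/t+7202H+F$. □

### 3.3 The Approximation Scheme

When $h=O(k)$, the additive term in Theorem 1 is $O(G)$. It is significant only if $G$ is a constant fraction of $A_k$, and that case has already been solved.

**Theorem 2** *[4] For all $\alpha,\epsilon>0$ there is a polynomial-time algorithm that returns a $(1+\epsilon)$-approximation on Euclidean $k$-means instances with $A_{k-1}>(1+\alpha)A_k$.*

**Theorem 3** *For all $M\ge1$ and $0<\epsilon\le1$ there is a polynomial-time algorithm that, given $X$ and $k$, returns a $(1+\epsilon)$-approximation whenever $\gamma(k,h)\ge10^5k$ for some $h\le Mk$. In particular, there is a PTAS for inputs on which $k$ has persistence at least $10^5k$.*

**Proof:** Run SWAPSEARCH with $t=\lceil204/\epsilon\rceil$. Also run the algorithm of Theorem 2 with $\alpha=\epsilon/(2M)$, stopping it at its time bound. Return the better solution.

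The additive term in Theorem 1 is at most $(7202M+1)G/10^5\le MG$. If $MG\le\epsilon A_k/2$, then the first solution is a $(1+\epsilon)$-approximation. Otherwise $A_{k-1}>(1+\alpha)A_k$, and the second one is. □

## 4 Lower Bounds

### 4.1 From Hypergraphs to Cost Curves

Consider a hypergraph with $n$ nonempty edges, where repeated edges are allowed and counted separately. Suppose that each edge has at most $q$ vertices, with $q\ge2$, and that any two distinct vertices lie together in at most $\lambda$ edges, with $\lambda\ge1$.

For a vertex set $W$, let $miss(W)$ be the number of edges disjoint from $W$. A *hitting set* is a set with $miss(W)=0$. Call the hypergraph *$(k,\sigma)$-tight* if

$$miss(W)\ge\sigma\,(k-|W|)\qquad\text{for every }W.$$

**Theorem 4** *Let $\tau=q^2\lambda-1$. From the hypergraph one can construct, in time polynomial in its size and $\tau$, a set of $n$ points with the following properties. Suppose that the hypergraph is $(k,\sigma)$-tight, with $k\le n$ and $\sigma\ge8q^2\lambda$. Then:*

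1. *For $j\le k$, we have $A_j\ge\tau(n-j)+\frac1{4q}\min_{|W|\le j}miss(W)$.*
2. *If there is a hitting set of size $k$, then $A_j=\tau(n-j)$ for $k\le j\le n$, and $k$ has persistence at least $\sigma/(4q\tau)$.*

**Proof:** Start with the incidence vector of each edge. For each pair of edges sharing $s\ge2$ vertices, add $s-1$ new coordinates on which one edge is $+1$, the other is $-1$, and all remaining edges are 0. Each squared norm is now at most $q+\binom q2\lambda\le\tau+1$. Add private coordinates equal to 1 to make each squared norm exactly $\tau+1$.

Two different points now have inner product 1 if their edges meet, and 0 otherwise. So the SSQ of a set $T$ about its mean is

$$\tau(|T|-1)+pen(T),\qquad pen(T)=\frac{\#\{\text{ordered pairs of disjoint edges in }T\}}{|T|}.\tag{7}$$

Hence $A_j$ is $\tau(n-j)$ plus the least total penalty of a partition into $j$ nonempty parts.

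Call a part $T$ *large* if $|T|\ge4q^2\lambda$. In a large part, choose a vertex $v$ lying in the most edges of $T$. Say it lies in $\Delta$ of them, and let $b=|T|-\Delta$. We show that $b\le2q\,pen(T)$.

- If $\Delta\le|T|/(2q)$, then every edge meets at most half of $T$. So $pen(T)\ge|T|/2\ge b/2$.
- Otherwise $\Delta>2qλ$. An edge avoiding $v$ meets at most $q\lambda$ of the edges through $v$. There are thus at least $2b(\Delta-q\lambda)\ge b\Delta\ge b|T|/(2q)$ ordered disjoint pairs.

Now take a partition into $j\le k$ parts, with total penalty $\Pi$ and with $s$ parts that are not large. The chosen vertices form a set $W$ with $|W|\le j-s$ and

$$miss(W)\le2q\Pi+4q^2\lambda s.$$

Tightness gives $miss(W)\ge\sigma s\ge8q^2\lambda s$. Therefore $miss(W)\le4q\Pi$, which proves part 1.

A hitting set of size $k$ gives a partition of penalty zero into at most $k$ parts, and every refinement of it also has penalty zero. So $A_j=\tau(n-j)$ for $k\le j\le n$. For $j<k$, part 1 and tightness give

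$$A_j\ge A_k+\Big(\tau+\frac{\sigma}{4q}\Big)(k-j).\tag{8}$$

Thus $k$ is optimal for every facility cost in $[\tau,\tau+\sigma/(4q)]$. □

### 4.2 Elbows of Linear Ratio

To obtain persistence $\Omega(k)$, we want a hard hitting set instance with $q$ and $\lambda$ constant and $\sigma=\Omega(k)$. Such a hypergraph has $\Omega(k^2)$ edges, spread evenly over the pairs of vertices. We build it from a polynomial code, in which the value at any point can be checked along every line through that point.

We use three published results.

**(A) Gap satisfiability [2].** There are constants $a,\rho>0$ and a polynomial-time map from formulas of size $s$ to 3-CNF formulas with $L=O(s^a)$ clauses, with the following property. Satisfiable formulas stay satisfiable. For an unsatisfiable formula, every assignment falsifies at least $\rho L$ clauses of its image.

**(B) Low-degree testing [24, 13].** Let $r>4\ell+4$ be prime and let $U$ be a finite vector space over $\mathbb F_r$. Suppose that $P_0:U\to\mathbb F_r$ satisfies

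$$\sum_{i=0}^{\ell+1}(-1)^i\binom{\ell+1}{i}P_0(u+iy)=0$$

for all but an $\eta$ fraction of pairs $(u,y)\in U^2$, where $\eta<1/(2(\ell+2)^2)$. Then $P_0$ agrees with a polynomial of total degree at most $\ell$ on all but a $2\eta$ fraction of $U$.

**(C) Lines in dense sets [15].** For each prime $r$ and each $\delta>0$, there is an $m_0$ such that every subset of $\mathbb F_r^{m_0}$ of density at least $\delta/2$ contains an affine line.

The usual averaging argument turns (C) into a count. Let $Z\subseteq U$ have density at least $\delta$, and take a uniformly random affine map $\mathbb F_r^{m_0}\to U$. With probability at least $\delta/2$, the preimage of $Z$ has density at least $\delta/2$ and so contains a line. There are at most $r^{2m_0}$ parametrized lines, and each is mapped to a uniformly random pair $(u,y)$. Hence at least a $\delta/(2r^{2m_0})$ fraction of pairs $(u,y)$ have $u+iy\in Z$ for all $i$.

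**Theorem 5** *Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, there are constants $c,\epsilon>0$ such that no polynomial-time algorithm returns a $(1+\epsilon)$-approximation on all inputs for which $k$ has persistence at least $ck$.*

**Proof:** Fix an integer $\ell\ge2$ and a prime $r>4\ell+4$, and let $q=4\ell+1$. Constants in this proof may depend on $\ell$ and $r$. Take a formula with $L$ clauses produced by (A).

*The hypergraph.* Choose $m=O(s^{a/\ell})$ so that $\binom m\ell$ is at least the number of variables, and so that $m$ exceeds a large constant. Let

$$m'=\lceil\log_rL\rceil,\qquad U=\mathbb F_r^m\times\mathbb F_r^{m'},\qquad N=|U|.$$

Identify the variables with distinct points of $\{0,1\}^m\times\{0\}$ that have exactly $\ell$ ones. A function $P$ on $U$ defines an assignment, in which a variable $v$ is true if $P(v)\ne0$. Every assignment arises from a polynomial of degree at most $\ell$, namely the sum of the monomials indexed by its true variables. Give the clauses distinct labels in $\mathbb F_r^{m'}$.

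The vertex set is $U\times\mathbb F_r$, and $k=(r-1)N$. There are two kinds of edges.

- *Test edges.* For each $(u,y)\in U^2$ and each $(w_0,\dots,w_{\ell+1})$ with $\sum_i(-1)^i\binom{\ell+1}iw_i\ne0$, include the edge $\{(u+iy,w_i):0\le i\le\ell+1\}$.
- *Clause edges.* For a clause with variables $v_1,v_2,v_3$, let $\Lambda$ be the curve of degree at most 2 with $\Lambda(i)=v_i$ for $i=1,2,3$. For each $y\in U$ whose last $m'$ coordinates are the label of the clause, and each $y'\in U$, let
$$\Gamma(i)=\Lambda(i)+(i-1)(i-2)(i-3)(y+iy').$$
For each univariate polynomial $\varphi$ of degree at most $4\ell$ whose values at $1,2,3$ make the three literals false, include the edge $\{(\Gamma(i),\varphi(i)):4\le i\le4\ell+4\}$.

Each edge has at most $q$ vertices, and $N^2\le n\le2r^qN^2$.

Two positions of a test edge determine $(u,y)$. Two positions of a clause edge determine the last $m'$ coordinates of $y$, because those coordinates of $\Lambda$ vanish. They therefore determine the clause, and then $y$ and $y'$. So we may take the constant $\lambda=2q^2r^q$.

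*Tightness.* Let $|W|\le k$, and let $J(u)=\{w:(u,w)\notin W\}$. Let $Z_0$ be the set of $u$ with $J(u)$ empty, and $Z_2$ the set of $u$ with $|J(u)|\ge2$. Then

$$0\le k-|W|=\sum_u(|J(u)|-1)\le r|Z_2|-|Z_0|.\tag{9}$$

Call $(u,y)$ *open* if $u\in Z_2$ and $u+iy\notin Z_0$ for $1\le i\le\ell+1$. Every open pair gives a missed test edge. Indeed, choose any $w_i\in J(u+iy)$ for $i\ge1$. At most one choice of $w_0\in J(u)$ makes the sum zero, so another choice gives an edge.

If $|Z_0|\le N/(2\ell+2)$, then for each $u\in Z_2$ at least half of the pairs $(u,y)$ are open. Otherwise (9) shows that $Z_2$ has density at least $1/(r(2\ell+2))$. The counting form of (C) then gives $\Omega(N^2)$ open pairs. In both cases, for a constant $c_1>0$,

$$miss(W)\ge c_1N|Z_2|.\tag{10}$$

By (9) and (10), the hypergraph is $(k,\sigma)$-tight with $\sigma=c_1N/r$. Since $N$ is large, Theorem 4 applies.

*Satisfiable formulas.* Let $P$ be a polynomial of degree at most $\ell$ that defines a satisfying assignment. Let $W$ be the complement of its graph, so that $|W|=k$. A missed edge would lie inside the graph of $P$.

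No test edge does, since $(\ell+1)$-st differences of $P$ vanish. If a clause edge did, then $\varphi$ and $P\circ\Gamma$ would agree at $4\ell+1$ points. Both have degree at most $4\ell$, so they would be equal, and $P$ would falsify the clause.

Thus $W$ is a hitting set. By Theorem 4, $A_k=\tau(n-k)$, and $k$ has persistence at least $ck$ for a constant $c=c(\ell)>0$.

*Unsatisfiable formulas.* Suppose that $|W|\le k$ and $miss(W)\le\omega N^2$, where $\omega>0$ is a small constant. By (9) and (10), $|Z_0|=O(\omega)N$.

Choose a function $P_0$ with $P_0(u)\in J(u)$ for all $u\notin Z_0$. A pair $(u,y)$ on which $P_0$ fails the test in (B) either queries a point of $Z_0$ or gives a missed edge. So the fraction of failing pairs is $O(\omega)$. By (B), there is a polynomial $P$ of degree at most $\ell$ with $P(u)\in J(u)$ for all but an $O(\omega)$ fraction of $U$. Take $\omega$ small enough that this fraction is at most $1/(2q)$.

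The assignment defined by $P$ falsifies at least $\rho L$ clauses. For each of them and each of the $r^mN$ choices of $(y,y')$, the polynomial $\varphi=P\circ\Gamma$ defines a clause edge. When $y'$ is uniform, each of its $q$ points $\Gamma(i)$ is uniform in $U$. So $W$ misses at least half of these edges, and

$$miss(W)\ge\tfrac12\rho L\,r^mN\ge\frac{\rho N^2}{2r}.$$

This is a contradiction if $\omega<\rho/(2r)$. By Theorem 4,

$$A_k\ge\tau(n-k)+\frac{\omega N^2}{4q}>(1+\epsilon)\,\tau(n-k)$$

for a constant $\epsilon=\epsilon(\ell)>0$.

*Conclusion.* Suppose that a polynomial-time algorithm exists for $c(\ell)$ and $\epsilon(\ell)$. Run it on the constructed points, stopping at its time bound. Accept if it returns $k$ centers with SSQ at most $(1+\epsilon)\tau(n-k)$. This decides satisfiability in time $N^{O(1)}=2^{O(s^{a/\ell})}$. If such an algorithm existed for every $\ell$, we would have $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. □

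### 4.3 Elbows of Nearly Linear Ratio

Slightly below linear ratio, a simpler construction gives NP-hardness. It also shows that the number of clusters is hard to estimate.

**Theorem 6** *Assume $\mathrm P\ne\mathrm{NP}$. There is an $\epsilon>0$ such that the following hold for all $0<\delta<1/2$ and $K\ge1$.*

1. *No polynomial-time algorithm returns a $(1+\epsilon)$-approximation on all inputs for which $k$ has persistence at least $k^{1-\delta}$.*
2. *Suppose that $X$ is promised to have some $1<k<n$ of persistence at least $k^{1-\delta}$, while every other $1<j<n$ has persistence at most $k^\delta$. No polynomial-time algorithm, given only $X$, estimates $k$ within a factor $K$.*

**Proof:** Take a simple $q$-uniform hypergraph, for a constant $q$, with $s$ vertices, maximum degree $\Delta$ and minimum hitting set size $k_0\ge1$. Replace each vertex by $t$ copies, and each edge by all $t^q$ edges formed from copies of its vertices. Here $t=s^b$ for a large constant $b$. We may take $\lambda=\Delta t^{q-2}$, and there is a hitting set of size $k=tk_0$.

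Given a set $W$ of copies, form a random set $W_0$ of original vertices. Include each vertex independently, with probability equal to the fraction of its copies that lie in $W$. Every set $W_0$ misses at least $k_0-|W_0|$ original edges. Therefore

$$miss(W)=t^q\,\mathbb E\,miss(W_0)\ge t^q\big(k_0-|W|/t\big)=t^{q-1}(k-|W|).$$

Theorem 4 applies with $\sigma=t^{q-1}$. The persistence of $k$ is at least $t/(4q^3\Delta)$, which exceeds $k^{1-\delta}$ when $b$ is large.

For part 1, start from a cubic graph, so that $q=2$, $\tau=11$ and $n\le3k_0t^2$. For each $j_0\le s$, run the supposed algorithm with $j=tj_0$ centers, stopping at its time bound. Accept $j_0$ if the SSQ is at most $(1+\epsilon)\tau(n-j)$.

The value $k_0$ is accepted. By Theorem 4, an accepted $j_0<k_0$ satisfies $t^2(k_0-j_0)/8\le\epsilon\tau n$, and so $j_0\ge(1-264\epsilon)k_0$. The smallest accepted value thus estimates the vertex cover number of a cubic graph within this factor. That task is NP-hard when $\epsilon$ is a small enough constant [1].

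For part 2, we verify the rest of the promise. A number $j$ with $k<j<n$ is optimal only at facility cost $\tau$. If $1<j<k$ is optimal at facility cost $z$, then $z\ge t^{q-1}/(4q)$ by (8).

For an upper bound on $z$, note that each edge meets at most $q\Delta t^{q-1}$ edges. Hence $|T|-q\Delta t^{q-1}\le pen(T)\le|T|$ for every $T$, and (7) gives

$$z\le\frac{A_1-A_j}{j-1}\le\tau+2q\Delta t^{q-1}.$$

The persistence of $j$ is therefore $O(q^2\Delta)$, which is at most $k^\delta$ when $b$ is large.

An estimate of $k$ within a factor $K$ gives the same estimate of $k_0$. For $q\ge3$, it is NP-hard to decide between two cases in which $k_0$ differs by any fixed factor less than $q-1$ [12]. Taking $q>K^2+1$ completes the proof. □

## References

[1] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237, 2000.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45, 1998.

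[3] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, and V. Pandit. Local search heuristics for k-median and facility location problems. *SIAM J. Computing*, 33, 2004.

[4] P. Awasthi, A. Blum, and O. Sheffet. Stability yields a PTAS for k-median and k-means clustering. In *Proc. FOCS*, 2010.

[5] P. Awasthi, M. Charikar, R. Krishnaswamy, and A. K. Sinop. The hardness of approximation of Euclidean k-means. In *Proc. SoCG*, 2015.

[6] P. Awasthi and O. Sheffet. Improved spectral-norm bounds for clustering. In *Proc. APPROX*, 2012.

[7] S. Ben-David. Computational feasibility of clustering under clusterability assumptions. arXiv:1501.00437, 2015.

[8] C. Bhattacharyya, R. Kannan, and A. Kumar. Algorithms for finding k in k-means. arXiv:2012.04388, 2020.

[9] V. Cohen-Addad, Karthik C. S., D. Saulpic, and C. Schwiegelshohn. Near-optimal bounds for parameterized Euclidean k-means. arXiv:2603.28268, 2026.

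[10] V. Cohen-Addad and C. Schwiegelshohn. On the local structure of stable clustering instances. In *Proc. FOCS*, 2017.

[11] I. Diakonikolas, D. M. Kane, J. C. H. Lee, and T. Pittas. Clustering mixtures of bounded covariance distributions under optimal separation. arXiv:2312.11769, 2023.

[12] I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Computing*, 34, 2005.

[13] K. Friedl and M. Sudan. Some improvements to total degree tests. In *Proc. ISTCS*, 1995.

[14] Z. Friggstad, K. Khodamoradi, and M. R. Salavatipour. Exact algorithms and lower bounds for stable instances of Euclidean k-means. In *Proc. SODA*, 2019.

[15] H. Furstenberg and Y. Katznelson. An ergodic Szemerédi theorem for IP-systems and combinatorial theory. *J. Analyse Math.*, 45, 1985.

[16] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38, 1985.

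[17] A. Gupta and K. Tangwongsan. Simpler analyses of local search algorithms for facility location. arXiv:0809.2554, 2008.

[18] M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. In *Proc. SoCG*, 1994.

[19] T. Kanungo, D. M. Mount, N. S. Netanyahu, C. D. Piatko, R. Silverman, and A. Y. Wu. A local search approximation algorithm for k-means clustering. *Computational Geometry*, 28, 2004.

[20] Karthik C. S. and D. Minzer. Almost optimal lower bounds under Almost ETH for approximating Euclidean k-means. arXiv:2611.14892, 2026.

[21] A. Kumar and R. Kannan. Clustering with spectral norm and the k-means algorithm. In *Proc. FOCS*, 2010.

[22] L. O'Callaghan, N. Mishra, A. Meyerson, S. Guha, and R. Motwani. Streaming-data algorithms for high-quality clustering. Manuscript, October 2001. Conference version in *Proc. ICDE*, 2002.

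[23] R. Ostrovsky, Y. Rabani, L. J. Schulman, and C. Swamy. The effectiveness of Lloyd-type methods for the k-means problem. In *Proc. FOCS*, 2006.

[24] R. Rubinfeld and M. Sudan. Robust characterizations of polynomials with applications to program testing. *SIAM J. Computing*, 25, 1996.

[25] R. L. Thorndike. Who belongs in the family? *Psychometrika*, 18, 1953.
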